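# Matching Pursuit With Variable Steps: Exact Convergence Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study matching pursuits whose optimality factor $\alpha_n\in[0,1]$ and relaxation factor $\lambda_n\in(0,2)$ both vary with the iteration. We give an explicit series whose divergence guarantees convergence for every dictionary and every signal in a Hilbert space. This condition is also necessary if $(\lambda_n)$ is monotone or bounded away from 2, whatever $(\alpha_n)$ may be. It contains the convergence theorem of Mallat and Zhang and the criterion of Temlyakov and Novikov, which concern $\lambda_n=1$. When $\alpha_n=1$, a second criterion is necessary and sufficient for all relaxation sequences in $(0,2)$. For the original algorithm, with $\lambda_n=1$ and a constant $\alpha>0$, we also prove that the squared distance between two residues is at most $2/\alpha+1$ times the energy removed between them. No constant below $2/\alpha-1$ is possible.

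## 1 Introduction

A musician who tunes an instrument does not always pick the worst string, and may turn the peg too little or too far. Some habits lead to a tuned instrument in the end, and others do not. A greedy signal decomposition departs from its ideal form in the same two ways. It selects a waveform that is only partly optimal, and it subtracts more or less than the projection on this waveform. We ask which departures are compatible with the recovery of every signal.

Mallat and Zhang [7], adapting an argument of Jones [3], proved that a matching pursuit converges when the optimality factor is a positive constant and the projection is subtracted exactly. Temlyakov [10] let the optimality factor vary, and later characterized the sequences that guarantee convergence [11]. Novikov [8] recently put this criterion in closed form, by showing that a sufficient condition of Livshits and Temlyakov [5] is necessary. These results assume exact projections. Inexact coefficients were studied by Gribonval and Nielsen [2] and by Galatenko and Livshits [1], who obtained sufficient conditions and counterexamples. To our knowledge, no exact criterion was available when both factors vary.

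Section 2 defines the relaxed pursuit. Section 3 gives a sufficient condition for convergence, and shows that it is necessary unless the relaxation factors approach 2 irregularly. Section 4 treats all relaxation sequences, including the irregular ones, when the best vector is selected at each step. The criterion then takes a different form. In both cases the main work is the construction of divergent pursuits, which is carried out in the appendices. Section 5 returns to the hypotheses of [7] and strengthens the conclusion.

**Notations**

The space $\mathbf H$ is a real or complex Hilbert space. A dictionary $\mathcal D$ is a family of unit vectors in $\mathbf H$. Its closed span is $\mathbf V$, the orthogonal complement of $\mathbf V$ is $\mathbf W$, and $\mathbf{P_V},\mathbf{P_W}$ are the orthogonal projectors. The dictionary is complete if $\mathbf V=\mathbf H$. We set
$$\rho(x)=\sup_{g\in\mathcal D}|\langle x,g\rangle|.$$
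We write $X\asymp Y$ when each quantity is at most a constant multiple of the other.

## 2 Relaxed Matching Pursuit

Fix sequences $0\le\alpha_n\le1$ and $0<\lambda_n<2$, and put $\varepsilon_n=2-\lambda_n$. Starting from $R^0f=f$, a relaxed pursuit selects $g_n\in\mathcal D$ and updates the residue so that
$$|\langle R^nf,g_n\rangle|\ge\alpha_n\,\rho(R^nf),\qquad R^{n+1}f=R^nf-\lambda_n\langle R^nf,g_n\rangle g_n. \tag{1}$$
We abbreviate $c_n=|\langle R^nf,g_n\rangle|$ and $\rho_n=\rho(R^nf)$. Expanding the square gives
$$\|R^nf\|^2-\|R^{n+1}f\|^2=\lambda_n\varepsilon_nc_n^2. \tag{2}$$

We call the pair $(\alpha_n),(\lambda_n)$ *admissible* if $\|R^nf-\mathbf{P_W}f\|\to0$ for all $\mathbf H$, $\mathcal D$ and $f$, and all selections that satisfy (1). In this case
$$\mathbf{P_V}f=\sum_{n\ge0}\lambda_n\langle R^nf,g_n\rangle g_n,\qquad \|\mathbf{P_V}f\|^2=\sum_{n\ge0}\lambda_n\varepsilon_nc_n^2 .$$
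Theorem 1 of [7] states that $\alpha_n=\alpha>0$, $\lambda_n=1$ is admissible.

A pursuit that fails must keep a certain correlation with the dictionary. The following lemma is a form of the argument used in [3] and [11].

**Lemma 1** *If $R^nf$ does not converge to $\mathbf{P_W}f$, there is $\delta>0$ such that for all $n$*
$$\rho_n\Big(1+\sum_{k<n}\lambda_kc_k\Big)\ge\delta .$$

Proof: The vectors $x_n=R^nf-\mathbf{P_W}f$ lie in $\mathbf V$ and satisfy $\rho(x_n)=\rho_n$. Their norms decrease to some $r>0$. Choose a finite combination $h$ of dictionary vectors with $\|x_0-h\|\le r/2$, and let $\beta$ be the sum of the moduli of its coefficients. Writing $x_n=(x_0-h)+h-(x_0-x_n)$, we obtain
$$\|x_n\|^2\le \frac r2\|x_n\|+\rho_n\Big(\beta+\sum_{k<n}\lambda_kc_k\Big).$$
The last term is therefore at least $r^2/2$. □

The next lemma turns such estimates into the convergence of a series. It is a weighted version of computations in [5] and [8], and is proved in Appendix A.

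**Lemma 2** *Let $w_n>0$ and $s_n\ge0$, with $s_n/w_n$ bounded. Put*
$$A_n=1+\sum_{k\le n}w_k,\qquad B_n=1+\sum_{k\le n}s_k,\qquad J=\sum_{n\ge0}\frac{s_n}{\sqrt{A_nB_n}} .$$

*(a) If there are $a_n\ge0$ with $\sum a_n^2/w_n<\infty$ and $\sum s_n(1+\sum_{k\le n}a_k)^{-2}<\infty$, then $J<\infty$.*

*(b) If $J<\infty$, there is a positive nonincreasing sequence $(\mu_n)$ such that*
$$\sum w_n\mu_n^2<\infty,\qquad \sum \frac{s_n}{(A_n\mu_n)^2}<\infty. \tag{3}$$

## 3 Convergence Criterion in Hilbert Spaces

Two quantities describe an iteration:
$$w_n=\frac{\lambda_n}{2-\lambda_n},\qquad s_n=\lambda_n(2-\lambda_n)\alpha_n^2. \tag{4}$$
The first is the squared length of the step per unit of energy removed. The second is the least energy that the step can remove, in units of $\rho_n^2$.

**Theorem 1** *Let $0\le\alpha_n\le1$ and $0<\lambda_n<2$. The pair is admissible if*
$$\sum_{n=0}^{\infty}\frac{s_n}{\big(1+\sum_{k\le n}w_k\big)^{1/2}\big(1+\sum_{k\le n}s_k\big)^{1/2}}=+\infty. \tag{5}$$
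*Conversely, suppose that for some constant $C$*
$$\alpha_n(2-\lambda_n)\le C(2-\lambda_k)\qquad\text{whenever }k\le n. \tag{6}$$
*If (5) fails, there are a complete dictionary, a unit vector $f$ in the span of two dictionary vectors, and a pursuit (1) with $\|R^nf\|^2\ge1/2$ for all $n$. Hence, under (6), condition (5) is necessary and sufficient.*

Proof of sufficiency: Suppose that a pursuit fails, and let $a_n=\lambda_nc_n$. By (2), $\sum a_n^2/w_n=\sum\lambda_n\varepsilon_nc_n^2<\infty$. Lemma 1 gives
$$\delta^2s_n\Big(1+\sum_{k\le n}a_k\Big)^{-2}\le s_n\rho_n^2\le\lambda_n\varepsilon_nc_n^2 .$$
By Lemma 2(a), the series (5) converges. □

The converse is proved in Appendix B. Condition (6) holds for every $(\alpha_n)$ if $\sup\lambda_n<2$ or if $(\lambda_n)$ is monotone. In particular, Theorem 1 settles all pursuits with $\lambda_n\le1$.

For $\lambda_n=1$, condition (5) is equivalent to
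$$\sum_n\alpha_n^2\Big(1+n\sum_{k\le n}\alpha_k^2\Big)^{-1/2}=+\infty,$$
which is Novikov's criterion [8]. Two examples show how the factors interact. The formulas are meant for large $n$, with $p,q\ge0$.

- If $\lambda_n=2-(\log n)^{-p}$ and $\alpha_n=(\log n)^{-q}$, the terms of (5) have order $n^{-1}(\log n)^{-p-q}$. The pair is admissible exactly when $p+q\le1$.
- If $\lambda_n=1/n$ and $\alpha_n=(\log\log n)^{-q}$, the terms have order $\alpha_n/(n\log n)$. The pair is admissible exactly when $q\le1$.

## 4 Optimal Selection With Arbitrary Relaxation

We now take $\alpha_n=1$ and drop condition (6). A step with $\lambda_n$ close to 2 is almost a reflection, and leaves most of the correlation in place. Indeed $|\langle R^{n+1}f,g_n\rangle|=|1-\lambda_n|\rho_n$, so
$$\rho_{n+1}^2\ge(1-\lambda_n\varepsilon_n)\rho_n^2. \tag{7}$$
It is thus natural to group the iterations. If $\sum\lambda_n\varepsilon_n=\infty$, let $n_0=0$ and let $n_{k+1}$ be the least integer such that
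$$\sum_{n_k\le n<n_{k+1}}\lambda_n\varepsilon_n\ge\frac12 .$$
This sum is less than $3/2$. We call $[n_k,n_{k+1})$ block $k$, and define its length by
$$L_k=\sum_{n_k\le n<n_{k+1}}\lambda_n\ \ge\ \frac14 .$$

**Theorem 2** *Let $\alpha_n=1$ and let $(\lambda_n)$ be any sequence in $(0,2)$. The pair is admissible if and only if $\sum\lambda_n(2-\lambda_n)=+\infty$ and*
$$\sum_{k=0}^{\infty}\Big((k+1)\sum_{j\le k}L_j^2\Big)^{-1/2}=+\infty. \tag{8}$$
*Otherwise, convergence fails for some complete dictionary and some $f$ in the span of two dictionary vectors.*

Proof of sufficiency: Let $p_k$ be the maximum of $\rho_n$ over block $k$, reached at $n=m$. By (7),
$$\sum_{m\le n<n_{k+2}}\lambda_n\varepsilon_n\rho_n^2\ \ge\ p_k^2\Big(1-\prod_{m\le n<n_{k+2}}(1-\lambda_n\varepsilon_n)\Big)\ \ge\ \big(1-\exp(-\tfrac12)\big)p_k^2 .$$
Since $c_n=\rho_n$, equation (2) yields $\sum p_k^2<\infty$. If the pursuit fails, Lemma 1 gives $p_k(1+\sum_{j\le k}L_jp_j)\ge\delta$. We apply Lemma 2(a) with $w_k=L_k^2$, $s_k=1$ and $a_k=L_kp_k$. It shows that the series (8) converges. □

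The converse is proved in Appendix C.

As an example, fix $p\ge0$. Let $\lambda_n=1$, except that $\lambda_n=2-4^{-n-2}$ when $2^j\le n<2^j+2^{j/2}j^p$ for a large $j$. The exceptional iterations have density zero. The blocks end precisely at the ordinary iterations, and $\sum_{j\le k}L_j^2\asymp k(\log k)^{2p}$. By Theorem 2, the pair is admissible exactly when $p\le1$.

In this example $\sum_{k\le n}\lambda_k/\varepsilon_k$ grows exponentially, so the series (5) converges for every $p$. Hypothesis (6) therefore cannot be removed from Theorem 1.

## 5 Energy Control of Partial Sums

With exact projections, the whole expansion conserves energy. We show that every group of consecutive terms is also controlled by its own energy. Sakai [9] proved an inequality of this form for quasi-periodic products of finitely many projections.

**Theorem 3** *Let $\lambda_n=1$ and $\alpha_n=\alpha\in(0,1]$. For every pursuit and all $n\le m$,*
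$$\|R^nf-R^mf\|^2\le\Big(\frac2\alpha+1\Big)\sum_{k=n}^{m-1}|\langle R^kf,g_k\rangle|^2. \tag{9}$$
*No constant smaller than $2/\alpha-1$ is valid for all dictionaries.*

Proof: Let $d(n,m)$ be the left side and let $h_k=R^kf-R^{k+1}f$. We have $h_k\perp R^{k+1}f$ and $\rho_k\le c_k/\alpha$, hence $\rho_m\le(1+1/\alpha)c_{m-1}$. For $n<m$ it follows that
$$d(n,m)-d(n+1,m)=c_n^2-2\,\mathrm{Re}\langle R^mf,h_n\rangle\le c_n^2+2(1+1/\alpha)c_nc_{m-1},$$
$$d(n,m)-d(n,m-1)=2\,\mathrm{Re}\langle R^nf,h_{m-1}\rangle-c_{m-1}^2\le(2/\alpha)c_nc_{m-1}-c_{m-1}^2 .$$
If $c_n\ge(1+\alpha)c_{m-1}$, the first bound is at most $(2/\alpha+1)c_n^2$. Otherwise the second is at most $(2/\alpha+1)c_{m-1}^2$. Induction on $m-n$ proves (9).

For the lower bound, let $q=1-\alpha$. Take as dictionary a basis $g_0,\dots,g_{M-1}$ of $\mathbf R^M$ with $\langle g_i,g_j\rangle=q^{|i-j|}$. Define $f$ by $\langle f,g_j\rangle=\sum_{i\le j}q^{j-i}$, and put $x_n=f-\sum_{i<n}g_i$. Then $\langle x_n,g_j\rangle$ equals $\sum_{n\le i\le j}q^{j-i}$ for $n\le j$, and $-\sum_{j<i<n}q^{i-j}$ for $n>j$. Its modulus is at most $1/\alpha$, and $\langle x_n,g_n\rangle=1$. The $x_n$ are thus the first residues of a pursuit with $c_n=1$. As $M\to\infty$, the ratio $\|x_0-x_M\|^2/M$ tends to $(1+q)/(1-q)=2/\alpha-1$. □

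Inequality (9) shows at once that the residues form a Cauchy sequence. It also gives, for any $m_0<m_1<\cdots$,
$$\sum_i\|R^{m_i}f-R^{m_{i+1}}f\|^2\le(2/\alpha+1)\|f\|^2 .$$
Whatever the dictionary, the approximation therefore makes at most $(2/\alpha+1)\|f\|^2/\delta^2$ successive moves of size $\delta$ or more.

## 6 Conclusion

The convergence of a relaxed pursuit depends on a balance between the energy that each step must remove and the distance that it can travel. The series (5) expresses this balance exactly under condition (6). The series (8) does so for all relaxation factors in $(0,2)$ when the selection is optimal. If (6) fails and the selection is not optimal, condition (5) remains sufficient, but we do not have an exact criterion. The best constant in (9) is determined only to within 1 of $2/\alpha$.

## Appendix A: *Proof of Lemma 2*

For $j\ge0$, define
$$I_j=\{n:2^j\le A_n<2^{j+1}\},\qquad \sigma_j=\sum_{n\in I_j}s_n,\qquad \eta_j=(2^{-j}\sigma_j)^{1/2}.$$
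Since $\sum_{I_j}w_n\le2^{j+1}$, each $\sigma_j$ is finite. Let $y_j=(1+\sigma_0+\dots+\sigma_j)^{1/2}$ and $y_{-1}=B_{-1}=1$. As $s_n/\sqrt{B_n}\asymp\sqrt{B_n}-\sqrt{B_{n-1}}$,
$$J\asymp\sum_j2^{-j/2}(y_j-y_{j-1})=(1-2^{-1/2})\sum_j2^{-j/2}(y_j-1).$$
Moreover $\sigma_j^{1/2}\le y_j\le1+\sum_{i\le j}\sigma_i^{1/2}$. Hence $J<\infty$ if and only if $\sum\eta_j<\infty$.

(a) Put $E_j=\sum_{I_j}a_n^2/w_n$ and $S_j=1+\sum_{i\le j}(2^{i+1}E_i)^{1/2}$. By Cauchy–Schwarz, $1+\sum_{k\le n}a_k\le S_j$ for $n\in I_j$, so $(\sigma_j^{1/2}/S_j)\in\ell^2$. Young's convolution inequality gives $(2^{-j/2}S_j)\in\ell^2$. The product of these two sequences is $(\eta_j)$, which is thus summable.

(b) For $n\in I_j$, set $\mu_n^2=\sum_{i\ge j}2^{-i}(\eta_i+2^{-i})$. The first sum in (3) is at most $4\sum(\eta_i+2^{-i})$. The part of the second sum over $I_j$ is at most $\eta_j$. □

## Appendix B: *Necessity in Theorem 1*

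We build the residues and the dictionary together. Forming dictionary vectors from the current residue and a new coordinate is a device from the lower bounds of [6] and [4]. So is the following way of placing $f$ in the span of two of them.

**Lemma 3** *Let $f$ and $g_n$ be unit vectors, $x_0=f$ and $x_{n+1}=x_n-\lambda_n\langle x_n,g_n\rangle g_n$. Suppose there are numbers $r_m$, with $0<r_0<1$, such that for all $m,n$*
$$|\langle x_m,g_n\rangle|\le r_m,\quad r_0|\langle x_m,f\rangle|\le r_m,\quad \langle x_m,g_m\rangle\ge\alpha_mr_m .$$
*Then the $x_n$ are the residues of a pursuit in a complete dictionary, and $f$ is in the span of two dictionary vectors.*

Proof: Enlarge the space by a unit vector $e$ orthogonal to it. Add $e$ and $r_0f+(1-r_0^2)^{1/2}e$ to the $g_n$, and let $\mathbf H$ be the closed span of this dictionary. Then $\rho(x_m)\le r_m$, so (1) holds. □

We work in real $\ell^2$. The signal $f$ is the first basis vector, and a *new* vector is a basis vector not used before. Primes denote values after a step.

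**The construction.** The residue is kept in the form
$$x=F+\varphi v,\qquad \Phi=\|F\|,\qquad 0\le\varphi\le b/8,$$
where $v$ is a basis vector orthogonal to $F$. The number $b$ will bound all correlations. Initially $F=f$, $\varphi=0$, $v$ is new and $b=b_0\le1/8$. We continue as long as $\|x\|^2\ge1/2$, which ensures $1/4\le\Phi^2\le1$.

Each step has a parameter $\tau\in[0,1/8]\cup\{1\}$, chosen later. For a number $\theta\in[0,b]$ and a basis vector $e$, put
$$a=\lambda\tau b,\qquad \xi=\Big(1-\frac{\theta^2}{\Phi^2}\Big)^{1/2},\qquad g=\frac{\theta F}{\Phi^2}-\xi e,\qquad P=1-\frac{a\theta}{\Phi^2}.$$

- *Full step* ($\tau=1$). Take $e$ new and $\theta=b$. Set $F'=PF+a\xi e$, $\varphi'=\varphi$ and $b'=\max(P,|1-\lambda|)\,b$.
- *Partial step* ($\tau\le1/8$). Take $e=v$. By continuity, choose $\theta\in[\tau b,\tau b+\varphi]$ with $\theta-\xi\varphi=\tau b$. Set $F'=PF$, $\varphi'=\varphi+a\xi$ and $b'=Pb$.

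Partial steps fill one coordinate gradually, in the spirit of the examples of [5]. In both cases $\|g\|=1$, $\langle x,g\rangle=\tau b$ and $x-ag=F'+\varphi'v$. We also have
$$P\ge7/8,\qquad \xi\ge1/2,\qquad Pb\le b'\le b,\qquad \varphi'\le3b/8\le b'.$$
If $\varphi'>b'/8$, the step ends with a *transfer*: we add $\varphi'v$ to $F'$, replace $v$ by a new vector, and reset $\varphi'$ to 0.

Before any transfer, a full step gives $\Phi'^2=P^2\Phi^2+a^2\xi^2=\Phi^2-\lambda\varepsilon b^2\ge(1-\lambda)^2\Phi^2$. Thus both kinds of step satisfy, before the transfer,
$$\Phi'/\Phi\ge b'/b\ge P. \tag{10}$$

**Lemma 4** *For all $m,n$, we have $|\langle x_m,g_n\rangle|\le b_m$ and $b_0|\langle x_m,f\rangle|\le b_m$.*

Proof: Let $\mathcal E_n$ be the span of the basis vectors introduced before step $n$, except the current vector $v_n$. For $y\in\mathcal E_n$ and $m\ge n$, we have $\langle x_{m+1},y\rangle=P_m\langle x_m,y\rangle$. Hence
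$$|\langle x_m,y\rangle|/b_m\ \text{ is nonincreasing for }m\ge n. \tag{11}$$
Taking $y=f$ proves the second assertion. All coordinates of the $x_m$ are nonnegative. We also have $\langle x_m,v_n\rangle\le b_m$ for all $m,n$. This holds by construction until $v_n$ has been transferred, and by (11) afterwards.

We claim that
$$0\le Q_{m,n}:=b_n\langle x_m,F_n\rangle/\Phi_n^2\le b_m .$$
For $m\ge n$, this is (11) with $y=F_n$. For $n\ge m$ we use induction on $n$. Before the transfer, step $n$ multiplies $Q_{m,n}$ by $P(b'/b)(\Phi/\Phi')^2$, which is at most 1 by (10). A transfer adds $\varphi'^2$ to the denominator and $b'\varphi'\langle x_m,v\rangle$ to the numerator. The coordinate along $v$ has not decreased so far, so the latter is at most $b_m\varphi'^2$. This proves the claim.

If step $n$ is partial, $\langle x_m,g_n\rangle=(\theta_n/b_n)Q_{m,n}-\xi_n\langle x_m,v_n\rangle$ is a difference of two numbers in $[0,b_m]$. If it is full and $m\le n$, then $\langle x_m,g_n\rangle=Q_{m,n}$. If it is full and $m>n$, we apply (11) to $g_n\in\mathcal E_{n+1}$, using $|\langle x_{n+1},g_n\rangle|=|1-\lambda_n|b_n\le b_{n+1}$. □

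**Decay of $b_n$.** Call a step *slow* if it is full and $|1-\lambda|>P$. Call all other steps *fast*. A slow step has $\lambda>1$ and
$$\varepsilon<8b^2,\qquad \lambda\varepsilon b^2=b^2-b'^2. \tag{12}$$
Consider
$$N=\frac{1+\Phi^2}{b^2}+\frac{\varphi}{8b}\le\frac3{b^2}.$$
By (10), none of $1/b$, $\Phi/b$, $\varphi/b$ decreases before the transfer. A transfer adds $(\varphi'/b')^2-\varphi'/(8b')\ge0$ to $N$. A fast full step increases $1/b^2$ by at least $2\lambda$. A partial step increases $\varphi/b$ by at least $\lambda\tau/2$. So every fast step increases $N$ by at least $\lambda\tau/16$, and
$$b_n^2\le\frac{48}{Y_n^2},\qquad\text{where}\quad Y_n^2=b_0^{-2}+X_n,\quad X_n=\sum_{k<n,\ k\text{ fast}}\lambda_k\tau_k. \tag{13}$$
Note that $Y_{n+1}^2\le2Y_n^2$.

**Choice of $\tau_n$.** Suppose that (6) holds and (5) fails. Let $(\mu_n)$ be given by Lemma 2(b) for the weights (4). We may multiply it by any positive constant, and we assume $\mu_0\le1$. Put
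$$\tau_n^*=\max(\alpha_n,\ \mu_nY_n/\varepsilon_n).$$
Take $\tau_n=\tau_n^*$ if $\tau_n^*\le1/8$, and $\tau_n=1$ otherwise. Then $\alpha_n\le\min(1,\tau_n^*)\le\tau_n\le8\tau_n^*$.

By (12), the slow steps remove a total energy of at most $b_0^2$. By (13), a fast step removes
$$\lambda_n\varepsilon_n\tau_n^2b_n^2\le3072\,\big(w_n\mu_n^2+s_n/Y_n^2\big).$$
It remains to sum $s_n/Y_n^2$ over the fast steps. Let $d_n=\alpha_n\varepsilon_n/C$, so that $d_n\le\varepsilon_k$ for $k\le n$. We distinguish four cases.

*Case 1: $d_n\le\mu_nY_n$.* Since $s_n=C^2w_nd_n^2$, we have $s_n/Y_n^2\le C^2w_n\mu_n^2$.

*Case 2: $w_n\ge A_n/3$.* The $i$-th such index has $A_n\ge(3/2)^i$, and $s_n\le4/w_n\le12/A_n$. These indexes contribute at most $24b_0^2$.

*Case 3: the sum of $w_k$ over the slow $k<n$ is at least $A_n/3$.* By (12), the sum of $w_k\varepsilon_k^3=\lambda_k\varepsilon_k^2$ over the slow steps is at most $8b_0^2\le1/8$. Hence $d_n\le A_n^{-1/3}$, and
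$$s_n=Cd_n\lambda_n\alpha_n\le CA_n^{-1/3}(X_{n+1}-X_n).$$
Since $X_{n+1}\le2A_n$ and $Y_{n+1}^2\le2Y_n^2$, these indexes contribute at most
$$3C\int_0^\infty\frac{t^{-1/3}\,dt}{b_0^{-2}+t}=O\big(b_0^{2/3}\big).$$

*Case 4: none of the above.* Then $1+\sum_{k<n,\ k\text{ fast}}w_k\ge A_n/3$. For $k<n$ we have $\mu_nY_k<d_n\le\varepsilon_k$ and $\mu_n\le\mu_k$, so $\tau_k\ge\mu_nY_k/\varepsilon_k$. If $k$ is fast, this gives
$$Y_{k+1}-Y_k\ge\frac{\lambda_k\tau_k}{3Y_k}\ge\frac{w_k\mu_n}3 .$$
As $Y_0\ge\mu_n$, we obtain $Y_n\ge A_n\mu_n/9$. These indexes contribute at most
$$\sum_n s_n\min\big(b_0^2,\ 81(A_n\mu_n)^{-2}\big),$$
which tends to 0 with $b_0$, by (3) and dominated convergence.

The total energy removed is therefore at most
$$3072(1+C^2)\sum_nw_n\mu_n^2+o(1)\qquad(b_0\to0),$$
uniformly in the number of steps performed. We first scale down $(\mu_n)$ and then choose $b_0$, so that this bound is less than $1/2$. The construction then never stops, and $\|x_n\|^2\ge1/2$ for all $n$. Lemmas 3 and 4, with $r_n=b_n$, finish the proof. □

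## Appendix C: *Necessity in Theorem 2*

If $\sum\lambda_n\varepsilon_n<\infty$, we use the construction of Appendix B with full steps only. It removes an energy of at most $b_0^2\sum\lambda_n\varepsilon_n$, which is less than $1/2$ for small $b_0$. Lemmas 3 and 4 do not use (6), and they give the result.

Suppose now that there are infinitely many blocks and that (8) fails. The correlation must be raised during long blocks and lowered afterwards. We obtain this from a second component of the residue, which stores energy temporarily.

Apply Lemma 2(b) with $w_k=L_k^2$ and $s_k=1$, so that $A_k=1+\sum_{j\le k}L_j^2$. It gives a positive nonincreasing sequence $(\mu_k)$, and we have
$$\sum L_k^2\mu_k^2<\infty,\qquad\sum(A_k\mu_k)^{-2}<\infty,\qquad\sum A_k^{-1}<\infty. \tag{14}$$
The last assertion follows from the failure of (8), because $A_k\ge(k+2)/16$.

**The construction.** The residue is $x=F+zv$, where $z\ge0$ and $v$ is a unit vector whose support is disjoint from that of $F$. We keep a number $b>0$ and write
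$$\Phi=\|F\|,\qquad y=z/4,\qquad r=b+y .$$
Initially $F=f$, $z=0$, $v$ is new and $b=b_0\le1/32$. We continue as long as
$$\|x\|^2\ge1/2,\qquad r\le1/32. \tag{15}$$
Then $1/4\le\Phi^2\le1$. Put
$$a=\lambda r,\qquad P=1-\frac{ab}{\Phi^2}\ge\frac{127}{128},\qquad \omega=\frac{15}{16}-\frac{b^2}{\Phi^2}\ge\frac23 .$$
With two new vectors $e,\tilde e$ and numbers $\xi,\zeta\ge0$ such that $\xi^2+\zeta^2=\omega$, define the unit vector
$$g=\frac{bF}{\Phi^2}-\xi e+\frac v4-\zeta\tilde e .$$
Then $\langle x,g\rangle=r$, and $x'=x-ag$ is described by
$$F'=PF+a\xi e,\qquad z'v'=(z-a/4)v+a\zeta\tilde e,\qquad b'=Pb .$$
If $z'=0$, we keep $v'=v$.

We parametrize the step by $u=a\xi^2/b'$, restricted to $[u_-,u_+]$, where
$$u_+=\min(2,\ a\omega/b'),\qquad u_-=\min(1,u_+).$$
Note that $u_-=1$ whenever $\zeta\ne0$. A direct computation and (2) give
$$\langle F',g\rangle=(1-u)b',\qquad z'^2=z^2+a\big(b-(u-1)b'\big)-\lambda\varepsilon r^2. \tag{16}$$
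In block $k$, set $\ell_k=\max(\mu_kL_k,\ 3b_{n_k})$. We take the largest $u\in[u_-,u_+]$ such that
$$r'\ge\max(|1-\lambda|r,\ \ell_k). \tag{17}$$
If there is none, we take $u=u_-$.

**Lemma 5** *If $u=1$ and $\lambda\ge1$, then $r'\ge(\lambda-1)r+b/128$. Every step in block $k$ satisfies*
$$r'\le\max\big((1-\lambda\varepsilon/32)r,\ \ell_k\big). \tag{18}$$

Proof: Since $b'\ge b-b/128$, the first assertion follows from $y'\ge y-\varepsilon r+b/64$, which we now prove. By (16), $y'^2=y^2+\lambda r(b-\varepsilon r)/16$. If $\varepsilon r\le b/2$, then
$$y'^2\ge y^2+rb/32\ge(y+b/64)^2 .$$
If $\varepsilon r>b/2$, it suffices to show $y'\ge y-\varepsilon r/2$, and we may assume $y>\varepsilon r/2$. As $b-\varepsilon r\ge-\varepsilon y$,
$$y'^2\ge y^2-\varepsilon ry/8\ge(y-\varepsilon r/2)^2 .$$

We turn to (18). If $r<2b$, then $r'\le r+a/4<3b\le\ell_k$. If $u<u_+$, the selection rule and continuity in $u$ give $r'\le\max(|1-\lambda|r,\ell_k)$, and $|1-\lambda|\le1-\lambda\varepsilon/2$.

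There remains the case $y\ge r/2$ and $u=u_+$, in which $\zeta=0$ or $u=2$. If $\zeta=0$, then $z'=z-a/4$ and $r'\le(1-\lambda/16)r$. If $u=2$, then (16) gives
$$y'\le y+\frac{y'^2-y^2}{2y}\le y+\frac{b-b'}8-\frac{\lambda\varepsilon r}{32}.$$
Both imply (18). □

**Lemma 6** *For all $m,n$, we have $|\langle x_m,g_n\rangle|\le r_m$ and $b_0\langle x_m,f\rangle=b_m$.*

Proof: For $m\le n$, we have $\langle F_m,F_n\rangle=(b_n/b_m)\Phi_m^2$ and $\Phi_n\ge(b_n/b_m)\Phi_m$. The first identity gives the second assertion, since $F_0=f$. Together they give, for $m\le n$,
$$|\langle x_m,g_n\rangle|\le b_n\langle F_m,F_n\rangle/\Phi_n^2+z_m/4\le r_m .$$

Now fix $n$ and let $m>n$. By (16), $\langle F_m,g_n\rangle=(1-u_n)b_m$. Put
$$\nu=1-|1-u_n|,\qquad \chi_m=\max\big(|\langle v_m,g_n\rangle|-\tfrac14,\ 0\big).$$
Then $|\langle x_m,g_n\rangle|\le(1-\nu)b_m+z_m/4+\chi_mz_m$. It suffices to prove
$$\chi_m\max(z_m,b_m)\le\nu b_m. \tag{19}$$

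We begin with $m=n+1$, in the notation of step $n$. If $\zeta=0$, then $v'=\pm v$ and $\chi_{n+1}=0$. Otherwise $1\le u\le2$ and $z'>0$. Let
$$\psi=z'\langle v',g\rangle=(z-a/4)/4-a\zeta^2\le z'/4 .$$
If $\psi\ge0$, again $\chi_{n+1}=0$. If $\psi<0$, the identity $(1-\lambda)r=\langle x',g\rangle=(1-u)b'+\psi$ shows that $\lambda>1$. Either (17) holds, or $u=1$ and Lemma 5 applies. In both cases $r'\ge(\lambda-1)r$, so
$$|\psi|\le r'-(u-1)b'=z'/4+\nu b' .$$
Thus $\chi_{n+1}z'\le\nu b'$. If (17) holds, then $r'\ge3b$, so $z'\ge b'$. If it does not, then $\nu=1\ge\chi_{n+1}$. This proves (19) for $m=n+1$.

To pass from $m$ to $m+1$, let $q=|z_m-a_m/4|/z_{m+1}\le1$, with $q=1$ if $z_{m+1}=0$. Then $|\langle v_{m+1},g_n\rangle|=q|\langle v_m,g_n\rangle|$, so $\chi_{m+1}\le q\chi_m$. By (15), $z_mb_m/\Phi_m^2\le1/4$, which gives $z_m-a_m/4\le P_mz_m$. Also $a_m/4-z_m\le b_m/2\le P_mb_m$. Hence
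$$\chi_{m+1}\max(z_{m+1},b_{m+1})\le P_m\,\chi_m\max(z_m,b_m)\le\nu b_{m+1}. \qquad\square$$

**Lemma 7** *Let $Y_k=1/b_{n_k}$. There is an absolute constant $\kappa\in(0,1]$ such that every completed block satisfies*
$$Y_{k+1}-Y_k\ge \kappa L_k^2\min(\mu_k,\ 1/Y_{k+1}).$$

Proof: Let $\beta$ denote the minimum. In block $k$ we have $r\ge b\ge\beta$ and $\ell_k\ge\beta L_k$. Each step increases $1/b$ by at least $(1-P)/b\ge\lambda r$. This gives $Y_{k+1}-Y_k\ge\beta L_k$, which suffices if $L_k\le12$.

Let $L_k>12$, and call a step *long* if $\lambda\ge3/2$. The other steps have $\lambda\le2\lambda\varepsilon$, so they contribute at most 3 to $L_k$. The number $G$ of long steps in the block thus satisfies $3L_k/8\le G\le L_k$.

A long step has $u_-=1$. By the selection rule and Lemma 5, it satisfies $r'\ge\ell_k$ or $r'\ge|1-\lambda|r+\beta/128$. Every step satisfies $r'\ge|1-\lambda|r$, by Lemma 6 with $m=n+1$. Over the block without its last step,
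$$\prod|1-\lambda_n|^2\ge1-\sum\lambda_n\varepsilon_n\ge1/2 .$$
Consequently, a long step preceded by $i$ others in the block starts with
$$r\ge\tfrac12\min(\ell_k,\ i\beta/128)=i\beta/256 .$$
Summing over $0\le i<G$ gives $Y_{k+1}-Y_k\ge G(G-1)\beta/512$. Since $G\ge3L_k/8>4$, the lemma follows. □

**End of the proof.** The sequences $\mu_k$ and $1/Y_k$ are nonincreasing, and $Y_0\ge1$. Summing Lemma 7 gives $Y_{k+1}\ge\kappa A_k\min(\mu_k,1/Y_{k+1})$. Therefore
$$Y_{k+1}^{-2}\le\min\big(b_0^2,\ (\kappa A_k\mu_k)^{-2}+(\kappa A_k)^{-1}\big).$$
By (14), the sum of the right side over all $k$ tends to 0 with $b_0$. Let $\eta=1/32$. We first scale down $(\mu_k)$ and then choose $b_0$, so that
$$\sum\ell_k^2\le\sum L_k^2\mu_k^2+9\sum Y_k^{-2}\le\eta^2,$$
where the sums run over the blocks that have been started, however many there are.

Let $M_k=r_{n_k}$, so that $M_0=b_0\le\ell_0$. By (18), we always have $r\le\eta$. The same inequality gives $r\le\max(M_k,\ell_k)$ in block $k$, and
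$$M_{k+1}^2\le\exp(-1/32)\,M_k^2+\ell_k^2 .$$
Thus $\sum M_k^2\le66\eta^2$, and the total energy removed is at most
$$\frac32\sum(M_k^2+\ell_k^2)\le101\,\eta^2<\frac12 .$$
Both conditions in (15) are preserved at every step, so the construction never stops and $\|x_n\|^2\ge1/2$ for all $n$. Since $\langle x_n,g_n\rangle=r_n$, Lemmas 3 and 6 show that the $x_n$ are the residues of a pursuit with $\alpha_n=1$. □
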